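# Attitude Estimation from Vector Measurements with an Uncalibrated Gyro: Necessary and Sufficient Conditions and Finite-Time Observer Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Wang and Manchester characterized when vector measurements and an exact gyro determine the attitude of a rigid body, and showed that this suffices for an almost globally convergent observer. We address both questions for gyros whose error is linear in $d$ unknown constants, a model that includes bias, drift, scale factors and misalignment. For piecewise $C^1$ references we give a necessary and sufficient condition for distinguishability of the attitude and these constants. For a single $C^1$ reference with nonvanishing velocity and unconstrained parameters, the states compatible with the data form at most $2^d$ connected components. This bound is sharp, and local distinguishability is equivalent to a rank condition. We then design a finite-dimensional observer for a single vector, assuming a known compact parameter set and a reference made of finitely many known $C^2$ pieces, each resting or moving. The observer consists of filters followed by a static nonconvex minimization. It is exact after a finite time whenever the state is distinguishable, without persistent excitation.

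## I. Introduction

A vehicle that has to point, navigate or localize itself must know its orientation. The usual sources of information are a rate gyro and some directions that are known in one frame and measured in the other. Following [13], a measurement is *complementary* if the direction is known in the inertial frame, and *compatible* if it is known in the body frame. Two non-collinear directions fix the attitude at once [15]. With only one, the rotation about it must be inferred from the motion, and the quality of the gyro becomes decisive.

For an exact gyro, observers that use a persistently varying direction are given in [2], [13]. Yi, Wang and Manchester [17] removed the persistence requirement. They proved that the attitude is distinguishable exactly when two non-collinear inertial directions are seen, possibly at different times, and designed an almost globally convergent observer under this condition.

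Less is known for imperfect gyros. A constant bias is estimated from one vector in [1], [10], and in [8] for a constant reference. The closest work is that of Yi, Wang and Zhang [18], who derive a nonlinear regression for the bias with a time-varying reference and prove global convergence under sufficient excitation conditions. The recent design [9] accepts scalar measurements and a biased gyro, and converges locally when the linearization is uniformly observable. Scale factors and misalignment are treated in [12] using attitude measurements, and in [16] using a constant magnetic field. To our knowledge, none of the published single-vector observers requires only distinguishability, even for a constant bias.

The method of [17] does not carry over directly. It integrates a copy of the attitude kinematics, which cannot be done when the angular velocity contains unknown parameters. This note overcomes that difficulty for gyro errors that are linear in $d$ unknown constants, and makes two contributions.

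- **C1** We give a necessary and sufficient condition for distinguishability, for any number of complementary and compatible measurements with piecewise $C^1$ references (Proposition 1). For $d=0$ it is the condition of [17]. For one $C^1$ reference that never stops, with unconstrained parameters, we describe the whole ambiguity, prove the sharp bound $2^d$ on its number of components, and reduce local distinguishability to a rank test (Proposition 2).
- **C2** We show that distinguishability still suffices for observer design, given a compact parameter set and a single reference with finitely many resting or moving $C^2$ pieces (Proposition 3). The observer works for every initial attitude and is exact as soon as the data determine the state. For a constant bias and a $C^2$ reference, infinitely many stops are allowed if they do not accumulate (Corollary 1).

As in [17], we follow the parameter estimation-based approach [11] and convert state estimation into the estimation of constants. Our starting point is the classical splitting of the rotation about an axis into the integral of the axial rate and a geometric term [5], written in parallel frames [3]. Eliminating states to obtain regressions [7] and using equivalent control [14] are also standard ideas. What we add is that, on each moving piece, the elimination gives a *quadratic* regression that loses no information and is affine in the derivative of the measurement.

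*Notation.* The vectors $e_1,e_2,e_3$ are the standard basis of $\mathbb R^3$, and $a_\times b=a\times b$. We put $Z(\phi):=\exp(\phi(e_3)_\times)$ and $\langle a\rangle:=a_1+ia_2$ for $a\in\mathbb R^3$, where $i$ is the imaginary unit. For a matrix signal $M$, $\operatorname{rank}_I M$ is the dimension of the span of its columns as functions on the interval $I$. For bounded $I$ this is the rank of $\int_I M^\top M$. The sign function $\operatorname{Sgn}$ acts componentwise, with $\operatorname{Sgn}(0)=[-1,1]$.

Section II fixes the model, Section III treats observability, and Section IV constructs the observer. Practical aspects and examples follow in Sections V and VI, and Section VII concludes.

## II. Problem Formulation

The attitude $R\in SO(3)$ obeys

$$\dot R=R\,\omega_\times,\qquad \omega=\omega_m(t)+\Psi(t)\mu. \tag{1}$$

Here $\omega_m$ is the gyro reading, $\Psi(t)\in\mathbb R^{3\times d}$ is known, and $\mu$ is an unknown constant in a given set $\mathcal M\subseteq\mathbb R^d$. A constant bias corresponds to $\Psi=-I_3$, and further columns can model polynomial or temperature-dependent drift. Since $\Psi$ may contain $\omega_m$, the twelve-parameter model $\omega=K\omega_m-b$ is also included. It accounts for scale factors, non-orthogonality and misalignment.

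The vector measurements are pairs of available unit vectors with

$$R\,y_k=g_k,\qquad k=1,\dots,n. \tag{2}$$

A complementary measurement has $g_k$ known and $y_k$ measured, and a compatible one has the roles reversed. We write $y:=y_1$ and $g:=g_1$.

All signals are piecewise continuous and right-continuous, and $g$ is piecewise $C^1$, with jumps allowed. Each bounded interval contains finitely many breakpoints, and identities involving derivatives are understood away from them. A jump from $g$ to $-g$ can be removed by changing the signs of both $g$ and $y$, so we assume there is none. We use

$$\omega_c:=\omega_m+\Psi c,\qquad v:=R^\top\dot g=\dot y+\omega\times y .$$

Note that $v\perp y$ and $|v|=|\dot g|$.

**Definition 1** (*Distinguishability*). A pair $(R',c)$ with $c\in\mathcal M$ is *consistent* on an interval $I$ if $R':I\to SO(3)$ solves $\dot R'=R'(\omega_c)_\times$ and $R'y_k=g_k$ on $I$ for all $k$. The set of these pairs is $\mathcal A(I)$. The state $(R,\mu)$ is *distinguishable* on $I$ if it is the only element of $\mathcal A(I)$. It is *locally distinguishable* if it is isolated in $\mathcal A(I)$, where pairs are identified with their initial values.

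The set $\mathcal A(I)$ depends only on the data. The system is distinguishable in the sense of [17] when every state is distinguishable on $[0,\infty)$.

## III. Necessary and Sufficient Conditions for Observability

On an interval where $g$ does not jump, define frames $G,F\in SO(3)$ by

$$\dot G=(g\times\dot g)_\times G,\qquad \dot F=(y\times\dot y)_\times F, \tag{3}$$

with any initial values satisfying $Ge_3=g$ and $Fe_3=y$. These two relations persist, because $(g\times\dot g)\times g=\dot g$ and likewise for $y$. Set

$$\gamma:=\langle G^\top\dot g\rangle,\qquad \lambda_c:=y^\top\omega_c,\qquad q_c:=\langle F^\top(\dot y+\omega_c\times y)\rangle .$$

Then $|\gamma|=|\dot g|$, and both $\lambda_c$ and $q_c$ are affine in $c$.

**Lemma 1.** On such an interval, the absolutely continuous curves $R'$ in $SO(3)$ with $R'y=g$ are the curves $GZ(\phi)F^\top$ with $\phi$ absolutely continuous. Such a curve solves $\dot R'=R'(\omega_c)_\times$ if and only if

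$$\dot\phi=\lambda_c,\qquad q_c=e^{-i\phi}\gamma. \tag{4}$$

*Proof.* The relation $R'y=g$ says that $G^\top R'F$ fixes $e_3$, which gives the first claim. Differentiating $R'=GZ(\phi)F^\top$ gives $\dot R'=R'\omega'_\times$ with

$$\omega'=\dot\phi\,y+y\times(R'^\top\dot g-\dot y).$$

Hence $\omega'=\omega_c$ if and only if $\dot\phi=y^\top\omega_c$ and $R'^\top\dot g=\dot y+\omega_c\times y$. Both sides of the last equation are orthogonal to $y$, and $\langle F^\top R'^\top\dot g\rangle=e^{-i\phi}\gamma$. This yields (4). ∎

In the rest of this section, $I$ is $[0,T]$ with $T>0$, or $[0,\infty)$. Let $\mathcal T$ be the set of instants in $I$ at which $g$ jumps or $g_k\times g\ne0$ for some $k$.

**Proposition 1.** For $\theta_0\in\mathbb R$ and $\delta\in\mathcal M-\mu$, put

$$\theta(t):=\theta_0+\int_0^t y^\top\Psi\delta\,ds .$$

The elements of $\mathcal A(I)$ are exactly the pairs $(R\exp(\theta y_\times),\mu+\delta)$ for which

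$$(\Psi\delta)\times y=\big(\exp(-\theta y_\times)-I_3\big)v\ \text{ on } I,\qquad \theta\in2\pi\mathbb Z\ \text{ on }\mathcal T. \tag{5}$$

In particular, the state is distinguishable on $I$ if and only if (5) forces $\delta=0$ and $\theta_0\in2\pi\mathbb Z$.

*Proof.* Between two jumps of $g$, write $R=GZ(\phi)F^\top$ and $R'=GZ(\phi+\theta)F^\top=R\exp(\theta y_\times)$. The true pair satisfies (4). Therefore $(R',\mu+\delta)$ satisfies (4) if and only if

$$\dot\theta=y^\top\Psi\delta,\qquad q_{\mu+\delta}=e^{-i\theta}q_\mu .$$

The second equation reads $v+(\Psi\delta)\times y=\exp(-\theta y_\times)v$, which is the first part of (5).

Next consider $E:=R'R^\top=\exp(\theta g_\times)$. The relation $R'y_k=g_k$ means $Eg_k=g_k$. It holds if and only if $g_k\times g=0$ or $\theta\in2\pi\mathbb Z$.

At a jump of $g$, the two one-sided limits of $E$ are rotations about non-collinear axes. So $R'$ is continuous there if and only if both limits of $\theta$ lie in $2\pi\mathbb Z$. In that case $\theta$ can be chosen continuous across the jump, which gives the stated formula on all of $I$. ∎

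The first part of (5) and the equation for $\dot\theta$ are together equivalent to

$$\Psi\delta=\dot\theta\,y+\sin\theta\;v+(\cos\theta-1)\,y\times v. \tag{6}$$

**Remark 1.** For $d=0$ the angle $\theta$ is constant, so the state is distinguishable if and only if $\dot g\not\equiv0$ or $\mathcal T\neq\emptyset$. Equivalently, $g_k(t_1)\times g_l(t_2)\ne0$ for some $k,l,t_1,t_2$. This is the condition of [17, Proposition 1]. For $d>0$ it is necessary but no longer sufficient (Example 2).

Condition (5) is transcendental in $\delta$. For a moving reference its solutions nevertheless have a rigid structure. Apart from parameter combinations that have no effect on $\omega$, the ambiguity is at most one-dimensional, however large $d$ is.

**Proposition 2.** Let $n=1$ and $\mathcal M=\mathbb R^d$, and let $g$ be $C^1$ with $\dot g\ne0$ on $I$. Let $\mathcal B$ be the set of parameters that occur in $\mathcal A(I)$, and let $\mathcal N:=\{\delta:\Psi\delta=0\text{ on }I\}$.

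1. Each $c\in\mathcal B$ occurs with exactly one attitude. The set $\mathcal B$ has at most $2^d$ connected components. Each is a translate of $\mathcal N$, or the sum of an ellipse and $\mathcal N$.
2. The state is locally distinguishable on $I$ if and only if
$$\operatorname{rank}_I\Psi=d,\qquad \operatorname{rank}_I\,[\,\Psi\;\;v\;\;y\times v\,]\ge d+1. \tag{7}$$
3. If $\operatorname{rank}_I(y^\top\Psi)=d$, then $\mathcal B$ has at most $2^d$ points.
4. For every $d$ and every such motion $(R,g)$, there is a gyro model (1) with continuous $\Psi$ for which $\mathcal B$ has exactly $2^d$ points.

*Proof. Step 1: quadratic equations.* Put $\rho_c:=q_c/\gamma$. By Lemma 1, $c\in\mathcal B$ if and only if $\rho_c$ has modulus one and solves $\dot\rho_c=-i\lambda_c\rho_c$. The attitude is then fixed by $e^{-i\phi}=\rho_c$ and depends continuously on $c$.

Extend the affine functions $\lambda_c$ and $\rho_c$ to $c\in\mathbb C^d$, and let $\rho_c^*$ be obtained from $\rho_c$ by conjugating its coefficients. Let $V\subseteq\mathbb C^d$ be defined by

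$$\rho_c(t)\rho_c^*(t)=1,\qquad \rho_c\big|_s^t=-i\int_s^t\lambda_c\rho_c,\qquad \rho_c^*\big|_s^t=i\int_s^t\lambda_c\rho_c^*, \tag{8}$$

for all $s,t\in I$ that are not breakpoints. Then $\mathcal B=V\cap\mathbb R^d$, and each equation is polynomial of degree at most two in $c$.

By the Bézout inequality [6, Proposition 2.3], a subset of $\mathbb C^d$ defined by any family of polynomials of degree at most two has at most $2^d$ irreducible components. Let $X$ be an irreducible component of $V$.

*Step 2: the signal $\lambda_c$ is the same for all $c\in X$.* Fix $s,t$ and put $f(c):=\int_s^t\lambda_c$. Solving the linear equation in (8) gives

$$\rho_c(t)\rho_c^*(s)=e^{-if(c)},\qquad c\in V.$$

So the polynomial map $c\mapsto(f(c),\rho_c(t)\rho_c^*(s))$ sends $X$ into the graph of $\xi\mapsto e^{-i\xi}$. By Chevalley's theorem, the image of $X$ is constructible.

Suppose this image is infinite. It then contains all but finitely many points of an irreducible curve $\{P=0\}$, with $P\ne0$. This curve is not a vertical line, so $P(\xi,e^{-i\xi})=0$ for all but finitely many $\xi$, and hence for all $\xi$. By periodicity, $P(\cdot,\eta)$ has infinitely many zeros for each $\eta\ne0$. Thus $P=0$, a contradiction.

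The image is therefore finite, and $f$ is constant on $X$ by irreducibility. Since $s,t$ are arbitrary, the claim follows.

*Step 3: the real points of $X$.* Suppose $X$ has a real point. Since $V$ depends only on the data, we may regard this point as the true parameter $\mu$. Define the subspace

$$\Lambda:=\{\alpha\in\mathbb R^2:\ \alpha_1v+\alpha_2\,y\times v=\Psi\delta\text{ on } I\text{ for some }\delta\in\mathbb R^d\}.$$

If $\Lambda\ne\mathbb R^2$, put $\mathcal C(\mu):=\mu+\mathcal N$. If $\Lambda=\mathbb R^2$, choose $\delta_1,\delta_2$ with $\Psi\delta_1=v$ and $\Psi\delta_2=y\times v$, and put

$$\mathcal C(\mu):=\{\mu+\sin\theta\,\delta_1+(\cos\theta-1)\delta_2:\ \theta\in\mathbb R\}+\mathcal N .$$

Here $\delta_1,\delta_2$ are independent modulo $\mathcal N$, because $v\ne0$. In both cases $\mathcal C(\mu)$ is closed and connected. It lies in $\mathcal B$, by (6) with constant $\theta$. We show that it contains $X\cap\mathbb R^d$.

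Let $c\in X$. By Step 2, $\rho_c$ and $\rho_\mu$ solve the same linear equation. Hence $\rho_c=z\rho_\mu$ and $\rho_c^*=z^{-1}\rho_\mu^*$, where $z=\rho_c(s)\rho^*_\mu(s)\neq0$ is constant in time and affine in $c$. For $\beta:=F^\top\Psi(c-\mu)\in\mathbb C^3$, these relations and $\lambda_c=\lambda_\mu$ read

$$\beta_1+i\beta_2=i(z-1)q_\mu,\qquad \beta_1-i\beta_2=-i(z^{-1}-1)\bar q_\mu,\qquad \beta_3=0 .$$

Since $q_\mu=\langle F^\top v\rangle$, this means

$$\Psi(c-\mu)=\alpha_1v+\alpha_2\,y\times v,\qquad \alpha_1=\tfrac i2(z-z^{-1}),\quad \alpha_2=\tfrac12(z+z^{-1})-1. \tag{9}$$

If $\Lambda=\mathbb R^2$ and $c$ is real, then $z=e^{-i\theta}$ with $\theta$ real, and (9) gives $c\in\mathcal C(\mu)$.

If $\Lambda\ne\mathbb R^2$, take a nonzero $(k_1,k_2)\in\mathbb R^2$ orthogonal to $\Lambda$. The real and imaginary parts of $\alpha$ lie in $\Lambda$, so $k_1\alpha_1+k_2\alpha_2=0$. That is,

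$$(k_2+ik_1)z^2-2k_2z+(k_2-ik_1)=0 .$$

Thus $z$ takes finitely many values on the irreducible set $X$, and so equals its value $1$ at $c=\mu$. By (9), the real points of $X$ lie in $\mu+\mathcal N$.

*Step 4: claims 1–3.* By Steps 1 and 3, $\mathcal B$ is a union of at most $2^d$ sets $\mathcal C(\cdot)$. Moreover, $c\in\mathcal C(\mu)$ implies $\mathcal C(c)=\mathcal C(\mu)$. In the first case this holds because $v$ is unchanged. In the second case, $v$ is rotated about $y$ by a constant angle, so the span of $v$ and $y\times v$ is unchanged. By (9), both sets then equal $\{c'\in\mathcal B:\lambda_{c'}=\lambda_\mu\}$.

These finitely many closed connected sets are thus equal or disjoint, so they are the components of $\mathcal B$. This proves claim 1.

The point $\mu$ is isolated if and only if $\mathcal N=\{0\}$ and $\Lambda\ne\mathbb R^2$, which is (7). This proves claim 2.

Under the hypothesis of claim 3, the map $c\mapsto\lambda_c$ is injective. It is constant on each component, so each component is a point.

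*Step 5: sharpness.* Take nonzero $C^1$ functions $\theta_1,\dots,\theta_d$ with disjoint compact supports in the interior of $I$. Let $\mu=0$ and $\omega_m=\omega$, and let the $k$th column of $\Psi$ be the right-hand side of (6) with $\theta=\theta_k$. Each $\delta\in\{0,1\}^d$ then solves (6) with $\theta=\sum_k\delta_k\theta_k$. Since $y^\top\Psi=(\dot\theta_1,\dots,\dot\theta_d)$ has rank $d$ on $I$, claim 3 shows that there are no other solutions. ∎

**Remark 2.** Condition (7) may hold even though the linearization along the true motion is unobservable (Example 3). The hypothesis $\dot g\ne0$ cannot be dropped from claim 1 (Example 4).

## IV. Attitude Observer for a Single Vector Measurement

We now consider one complementary measurement $y=R^\top g$.

**Assumption 1.** The set $\mathcal M$ is known and compact. There are known instants $0=t_0<t_1<\dots<t_N=\infty$ such that $g$ extends from each piece $[t_{j-1},t_j)$ to a $C^2$ function on its closure, with $g,\dot g,\ddot g$ available. Each piece is of one of two types:

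- *resting*, if $\dot g\equiv0$;
- *moving*, if $\dot g$ has no zero on the closure, except possibly at one of the two endpoints.

A $C^2$ reference that never stops has $N=1$, however fast its speed decays. Piecewise constant references with finitely many jumps are covered too. So is any finite sequence of rest-to-rest manoeuvres, after cutting each at an interior instant. The motion of the body is not restricted.

### A. Filters Using Polynomial States

One block of filters runs on each piece and is frozen when the piece ends. Within block $j$ we write $a:=t_{j-1}$, and values at $t_j$ are left limits. The frames are generated by

$$\dot{\hat y}=\nu\in L\operatorname{Sgn}(y-\hat y),\qquad \dot F=(y\times\nu)_\times F,\qquad \dot G=(g\times\dot g)_\times G, \tag{10}$$

with $\hat y(a)=F(a)e_3=y(a)$, $G(a)e_3=g(a)$, and

$$L:=1+|\dot g|+\max_{c\in\mathcal M}|\omega_c| .$$

The observer computes $q_c$ with $\nu$ in place of $\dot y$. Since $L>|\dot y|$, no component of $\hat y-y$ can leave zero. Every solution therefore has $\hat y=y$ and $\nu=\dot y$ almost everywhere, so $F$ and $q_c$ are those of Section III.

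Let $\sigma:=|\dot g|^2$. The quotient $\dot\sigma/\gamma$ is set to zero where $\gamma=0$, and is bounded by $2|\ddot g|$. Put $\kappa:=\bar\gamma$ on a moving piece and $\kappa:=1$ on a resting one. For indeterminates $c\in\mathbb R^d$ and $z\in\mathbb C$, consider

$$\begin{aligned}
\dot m&=\lambda_c, & m(a)&=0,\\
\dot u&=(\dot\sigma/\gamma-i\lambda_c\bar\gamma)\,q_c,\qquad & u(a)&=\sigma(a)z,\\
\dot r&=\kappa q_c-u, & r(a)&=0,\\
\dot w&=|r|^2, & w(a)&=0.
\end{aligned} \tag{11}$$

The solutions $m,u,r,w$ are polynomials in $(c,\operatorname{Re}z,\operatorname{Im}z)$, of degrees at most $1,2,2,4$. The filter integrates their *coefficients*, so a block has $O((d+1)^4)$ real states. All right-hand sides are affine in $\nu$. Hence (10)–(11) can be read in Filippov's sense [4], with no need to average the switching signal first.

For $\phi\in\mathbb R/2\pi\mathbb Z$, evaluate the polynomials at $(c,z)=(c,e^{-i\phi})$ and define

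$$\begin{aligned}
\mathsf R_j(t;\phi,c)&:=G(t)\,Z(\phi+m(t))\,F(t)^\top,\\
J_j(t;\phi,c)&:=w(t)+\big|u(t)-\sigma(t)e^{-i(\phi+m(t))}\big|^2 .
\end{aligned} \tag{12}$$

By Lemma 1, every attitude that is consistent on the piece with parameter $c$ has the form $\mathsf R_j(\cdot\,;\phi,c)$. The next lemma shows that the current filter state decides which of these candidates fit the whole past.

**Lemma 2.** Under Assumption 1, let $t$ be a finite time in $[a,t_j]$. Then $J_j(t;\phi,c)=0$ if and only if $\mathsf R_j(\cdot\,;\phi,c)$ solves $\dot R'=R'(\omega_c)_\times$ on $[a,t]$.

*Proof.* The case $t=a$ is trivial, so let $t>a$. Put $\chi:=e^{-i(\phi+m)}$, so that $\dot\chi=-i\lambda_c\chi$. By Lemma 1, we must show that $J_j=0$ if and only if $q_c=\gamma\chi$ on $[a,t]$.

On a resting piece we have $\gamma=\sigma=u=0$ and $r=\int_a^{\,\cdot}q_c$. So $J_j=w(t)$ vanishes exactly when $q_c=0$.

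On a moving piece, suppose first that $q_c=\gamma\chi$. Then

$$\frac{d}{dt}(\sigma\chi)=(\dot\sigma-i\lambda_c\sigma)\chi=(\dot\sigma/\gamma-i\lambda_c\bar\gamma)\,q_c=\dot u .$$

The initial values agree, so $u=\sigma\chi=\bar\gamma q_c$. Hence $r\equiv0$ and $J_j=0$.

Conversely, let $J_j=0$. Then $r\equiv0$ on $[a,t]$, so $\bar\gamma q_c=u$. On $(a,t)$ we have $\sigma>0$, and substitution in (11) gives

$$\dot u=(\dot\sigma/\sigma-i\lambda_c)\,u .$$

The nonvanishing function $\sigma\chi$ solves the same equation. Thus $u=C\sigma\chi$ on $(a,t)$ for a constant $C$, and on $[a,t]$ by continuity.

Now $u=\sigma\chi$ at $a$ by the initial condition, and at $t$ because $J_j=0$. By Assumption 1, $\sigma>0$ at one of these two instants. Hence $C=1$ and $q_c=\gamma\chi$. ∎

### B. Attitude Observer Using Static Minimization

For $t\in[t_{\ell-1},t_\ell)$, define

$$J(t):=\sum_{j=1}^{\ell}J_j\big(\min\{t,t_j\};\phi_j,c\big)+\sum_{j=1}^{\ell-1}\big\|\mathsf R_j(t_j;\phi_j,c)-\mathsf R_{j+1}(t_j;\phi_{j+1},c)\big\|^2 .$$

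This is an explicit continuous function of $(\phi_1,\dots,\phi_\ell,c)$. It is determined by the filter states, together with the frames and the values of $\sigma$ at the ends of the pieces. The estimates are

$$(\hat\phi_1,\dots,\hat\phi_\ell,\hat\mu)\in\underset{(\mathbb R/2\pi\mathbb Z)^\ell\times\mathcal M}{\arg\min}\;J(t),\qquad \hat R(t):=\mathsf R_\ell(t;\hat\phi_\ell,\hat\mu). \tag{13}$$

**Proposition 3.** Under Assumption 1, the observer (10)–(13) has the following properties for every $R(0)\in SO(3)$ and every $\mu\in\mathcal M$.

1. For every $t\ge0$, the set of possible outputs $(\hat R(t),\hat\mu(t))$ is exactly
$$\mathcal S(t):=\{(R'(t),c):(R',c)\in\mathcal A([0,t])\}.$$
2. If the state is distinguishable on $[0,\infty)$, there is $T<\infty$ such that
$$\hat R(t)=R(t),\qquad\hat\mu(t)=\mu\qquad\text{for all }t\ge T.$$
The observer does not use $T$.

Conversely, if the state is not distinguishable on $[0,\infty)$, then no estimator of $(R,\mu)$ converges for all states that produce the given data.

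*Proof.* Given $(\phi_1,\dots,\phi_\ell,c)$, concatenate the curves $\mathsf R_j(\cdot\,;\phi_j,c)$ into a curve $R'$ on $[0,t]$. It satisfies $R'y=g$. By Lemma 2, the first sum in $J$ vanishes exactly when $R'$ solves the kinematics on each piece. The second sum vanishes exactly when $R'$ is continuous.

So $J=0$ if and only if $(R',c)\in\mathcal A([0,t])$, and by Lemma 1 every consistent pair arises in this way. Since $J\geq0$ and the true pair is consistent, the minimizers are the zeros of $J$. This proves claim 1.

For claim 2, consider the last block. The polynomials $r(s)$, $a\le s\le t$, span a subspace of a fixed finite-dimensional space. This subspace is nondecreasing in $t$, so it is constant for $t\ge T$, for some finite $T>a$.

Let $(R',c)$ be consistent on $[0,T]$. Then all $r(s)$ with $s\le T$ vanish at the corresponding point $(c,e^{-i\phi_N})$. By the choice of $T$, so do all $r(s)$ with $s\ge a$.

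If the last piece is resting, this gives $q_c=0$ on $[a,\infty)$. If it is moving, the proof of Lemma 2 gives $\bar\gamma q_c=u=C\sigma\chi$ on $[a,\infty)$, and consistency on $[a,T]$ gives $C=1$. In both cases the pair extends to a consistent pair on $[0,\infty)$.

Distinguishability on $[0,\infty)$ therefore implies distinguishability on $[0,t]$ for all $t\ge T$. Claim 2 now follows from claim 1.

For the converse, take a second consistent pair $(R',c)$, which produces the same data. If $c\ne\mu$, no estimate converges to both parameters. If $c=\mu$, then $R'R^\top$ is a constant different from $I_3$. So $\|R'-R\|$ is a positive constant, and no estimate approaches both attitudes. ∎

**Remark 3.** By claim 1, the estimate is exact at every time at which the data determine the state, so no causal estimator can guarantee exactness earlier. The attitude estimate is also exact whenever the data determine $R(t)$, even if some gyro parameters remain undetermined.

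The order of the observer grows with $N$. Further blocks are unnecessary once only finitely many candidates remain.

**Corollary 1.** Let Assumption 1 hold with a finite last instant $t_N=t^*$, with no additional requirement after $t^*$. Suppose $\mathcal A([0,t^*))$ has $M<\infty$ elements. Then (10)–(13) on $[0,t^*)$, followed by $M$ copies of (1) with one scalar integrator each, is exact after a finite time whenever the state is distinguishable on $[0,\infty)$. Moreover:

- (a) $M\le2^d$ if $\operatorname{rank}_I(y^\top\Psi)=d$ on a compact interval $I$ in the interior of a moving piece;
- (b) $M\le2$ if $\Psi=-I_3$ and $\dot g$ vanishes at an endpoint of a moving piece.

In particular, for a constant bias, two blocks and two copies suffice for every $C^2$ reference such that the zeros of $\dot g$ form a locally finite union of points and intervals.

*Proof.* See the Appendix. ∎

## V. Discussions

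The switching signal in (10) stands in for $\dot y$, so one might expect the observer to require smooth noise. It does not, because the filters are affine in that signal.

**Corollary 2** (*Robustness*). Let Assumption 1 hold and fix $t$. Drive the observer (10)–(13) with the exact reference and with measurable signals $y^\epsilon,\omega_m^\epsilon,\Psi^\epsilon$ that are within $\epsilon$ of $y,\omega_m,\Psi$ throughout $[0,t]$, where $|y^\epsilon|=1$. Then the distance from $(\hat R(t),\hat\mu(t))$ to $\mathcal S(t)$ tends to zero as $\epsilon\to0$, uniformly over these signals and over the choices of solution and minimizer.

*Proof.* See the Appendix. ∎

**Remark 4** (*Long horizons*). Corollary 2 concerns a fixed time. Distinguishability alone cannot give a bound that is uniform in time. If the reference comes to rest, an arbitrarily small unmodelled gyro error along $y$ causes a drift that no measurement reveals.

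**Remark 5** (*Comparison and cost*). The first observer of [17] assumes an exact gyro and converges asymptotically from almost every initial condition. Proposition 3 allows an uncalibrated gyro and gives exactness in finite time from every initial condition. In return, it needs two derivatives of the known reference on each piece, whereas [17] needs only piecewise continuity. It also needs a global solution of the nonconvex problem (13). The size of that problem is bounded in terms of $d$ and $N$, independently of the length of the record, but we make no claim that it is cheap to solve.

## VI. Examples

The following examples are worked out in closed form. They all have $n=1$.

**Example 1** (*Twelve parameters from a reference that settles*). Let $\omega=K\omega_m-b$, with the true $K$ invertible, and let $R(0)=I_3$. Let $\omega$ cycle through the values $2\pi e_1,\,2\pi e_2,\,2\pi e_3,\,-2\pi e_1$, holding each for one second. Let $g$ be $C^2$ with $\dot g\ne0$, $\dot g\to0$ and $g\to g_\infty$, where $g_\infty$ lies on no coordinate axis. The total path length of $g$ may be arbitrarily small.

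For a consistent pair, $\Psi\delta=\tilde K\omega_m-\tilde b$ has a constant value $\beta_k$ during the $k$th phase of every cycle. By (5), $|\beta_k\times y|\le2|\dot g|\to0$. As the cycles repeat, the path of $y$ in this phase tends to a nondegenerate circle, so $\beta_k=0$.

The four gyro readings are affinely independent, which gives $\tilde K=0$ and $\tilde b=0$. Then (5) gives $\theta\in2\pi\mathbb Z$. By Proposition 3, the attitude and all twelve parameters are recovered in finite time.

**Example 2** (*Persistent motion of the reference is not enough*). Let $\Psi=-I_3$, $R\equiv I_3$ and $g=y=(\cos t,\sin t,0)^\top$. Then $y\times v=e_3$, and $\theta=\pi$, $\delta=2e_3$ solve (6). With $\mathcal M=\mathbb R^3$, the state satisfies both the condition of [17] and (7), yet it is not distinguishable.

If instead $y\equiv e_3$, $\omega=e_2$ and $g=Re_3$, then $v=e_1$ and $y\times v=e_2$. Now (7) fails, and a whole circle of biases is consistent.

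**Example 3** (*Unobservable linearization*). Let $\Psi=-I_3$, $y\equiv e_3$, $\omega=e_2/(1+t)$ and $g=Re_3$, so that $v=e_1/(1+t)$. The linearized error system is $\dot\eta=-\omega\times\eta-\delta$, with output $y\times\eta$. Its solution $\eta=(1+t)e_3$, $\delta=-e_1-e_3$ has zero output. Observability conditions on the linearization, such as those of [9], therefore fail.

However, (5) and $v\to0$ give $\delta\times e_3=0$. Then (5) gives $\theta\in2\pi\mathbb Z$, and hence $\delta=0$. The state is distinguishable, and Proposition 3 applies with $N=1$.

**Example 4** (*Effect of a stop*). Let $d=1$, $\Psi=e_3e_3^\top\omega_m$, $\mu=0$, $y\equiv e_3$ and $g=Re_3$. Take $\omega=Ae_3$ on $[1,2)$, with $A\ne0$, and $\omega=e_2$ at all other times. The reference rests on $[1,2)$.

Condition (5) reduces to $\theta_0\in2\pi\mathbb Z$ and $A\delta\in2\pi\mathbb Z$. With $\mathcal M=\mathbb R$, the consistent scale-factor errors thus form an infinite lattice. No polynomial regression has this solution set, which explains the trigonometric terms in $J$.

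## VII. Concluding Remarks

We have characterized distinguishability for attitude estimation with a gyro error that is linear in unknown constants. For a single reference that never stops and unconstrained parameters, the ambiguity has at most $2^d$ components, and local distinguishability is a rank condition. Under Assumption 1, distinguishability is also necessary and sufficient for global finite-time estimation by a finite-dimensional observer.

Two questions remain open. The first is whether an explicit observer of fixed order can handle infinitely many stops for general $\Psi$, beyond the cases of Corollary 1. The second is whether a simple smooth flow can replace the minimization (13) without a stronger excitation condition.

## Appendix

### Proof of Corollary 1

Evaluate $J$ at $t^*$ with $\ell=N$, using left limits. By the proof of Proposition 3, its zeros are the $M$ elements of $\mathcal A([0,t^*))$. For each of them, integrate from $t^*$

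$$\dot R'=R'(\omega_c)_\times,\qquad \dot h=|R'y-g|^2,\qquad h(t^*)=0,$$

and output a copy with the smallest $h$.

The true copy has $h\equiv0$. If the state is distinguishable, each other copy violates $R'y=g$ at some instant. By right-continuity, its $h$ is positive from then on. There are finitely many copies, so the output is exact after a finite time.

Bound (a) is claim 3 of Proposition 2, applied on $I$ after a shift of time.

For (b), let $s$ be the endpoint at which $\dot g=0$. The signals $v$ and $y$ extend continuously to the closed piece, so the first part of (5) holds there. At $s$ it gives $\Psi\delta=\xi\,y(s)$ for some $\xi\in\mathbb R$. Put $\zeta:=y(s)\times y$. By (5), $|v+\xi\zeta|=|v|$, that is,

$$\xi\,(2v^\top\zeta+\xi|\zeta|^2)=0 .$$

If $\zeta\not\equiv0$ on the piece, this leaves at most one nonzero value of $\xi$. If $\zeta\equiv0$, then (5) gives $\theta\in2\pi\mathbb Z$ in the interior of the piece, so $0=\dot\theta=\pm\xi$. Thus at most two biases are consistent. Each determines its attitude by (4), since $\gamma\not\equiv0$.

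For the last assertion, if $\dot g$ vanishes everywhere or nowhere, Assumption 1 holds with $N=1$. Otherwise there are two cases. If $\dot g(0)\ne0$, take one moving piece that ends at the first zero of $\dot g$. If $\dot g(0)=0$, take the initial resting piece, if there is one, and a short moving piece after it. In both cases (b) applies. ∎

### Proof of Corollary 2

It suffices to show that, for any sequence of perturbations with $\epsilon\to0$, some subsequence of the outputs converges to a point of $\mathcal S(t)$. We work on one piece, truncated at $t$.

For small $\epsilon$, the gains $L^\epsilon$ are uniformly bounded and exceed $|\dot y|$. If $\hat y^\epsilon_k-y_k>\epsilon$ in some component $k$, then $\nu^\epsilon_k=-L^\epsilon$, so this difference decreases. The opposite sign is symmetric. Hence $|\hat y_k^\epsilon-y_k|\le\epsilon$ throughout. Since $\nu^\epsilon$ is bounded, it follows that $\nu^\epsilon\to\dot y$ weakly-$*$ in $L^\infty$.

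Consequently, whenever bounded measurable signals $B^\epsilon$ converge uniformly to $B$,

$$\int_a^sB^\epsilon\nu^\epsilon\ \longrightarrow\ \int_a^sB\dot y\qquad\text{uniformly in }s. \tag{14}$$

The convergence is uniform because these integrals have a common Lipschitz constant.

By the Arzelà–Ascoli theorem, the frames converge uniformly along a subsequence. By (14), their limits solve (3), with admissible initial values.

The coefficients of $\dot m$, $\dot u$ and $\dot r$ are affine in $\nu^\epsilon$. Applying (14) to them in this order shows that the coefficients of $m,u,r$ converge uniformly to their noise-free values. The same then holds for $w$.

Repeat this on each of the finitely many pieces. Along a subsequence, $J^\epsilon(t)$ and $\mathsf R^\epsilon_\ell(t;\cdot)$ converge uniformly on the compact domain in (13). Every limit point of minimizers therefore minimizes the noise-free cost. By Proposition 3, the corresponding output lies in $\mathcal S(t)$. ∎
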